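# A universal law for the emergence of a monopolist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monopolist game of Domingo, Watanabe and Yamazaki models Hebbian self-organization under a constraint on the total weight. They proved that a monopolist emerges with probability one, and later work found the order of the expected duration. We determine the asymptotic distribution of the duration, jointly with all bankruptcy times. For arbitrary initial weights, these times are approximated by those of a Brownian game, with an explicit error bound. When stakes are small and every player starts with a small share, they follow one universal law. In particular, with $n$ players, increment $c$ and initial weights $I\ge c$, the expected number of steps is asymptotic to $\kappa n(nI/c)^2$ as $n\to\infty$, where $0.592<\kappa<0.609$.

## 1. Introduction

How long does a neuron need to choose one out of many equally good features? In von der Malsburg's model of orientation selectivity [7], a synapse grows when it is used, while the total synaptic weight is held fixed. Domingo, Watanabe and Yamazaki [4] reduced this mechanism to the *monopolist game*. There $n$ players start with weight $I$ each, a random winner gains $c$, and the remaining players share the cost. Their main theorem says that, with probability one, a single player is eventually left. They also claimed, without a rigorous proof, that the expected number of steps is $O(n^2(nI/c)^2)$.

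The duration has since been studied for versions in which only remaining players can win. Amano, Tromp, Vitányi and Watanabe [2] gave upper and lower bounds on its mean. Bach [3] showed that, for equal initial weights, the mean has the order of the squared total weight. Ross [8] gave exact means for three players, and upper bounds for more, in the *ante-one* version, where everybody pays one unit per round. Adjei, Krishnan and Mossel [1] met that version as a model of the card game War, and proved the quadratic order for a wider class of walks and initial states. To our knowledge, for a growing number of players, neither a limit distribution nor the existence of a leading constant has been established for any of these versions.

In this paper we obtain both. Let $T_0$ be the number of steps in the game of [4]. As $n\to\infty$, uniformly in $I\ge c$, we prove that

$$
\frac{T_0}{n(nI/c)^2}\longrightarrow\tau_1^*
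$$

in distribution and with all moments, where

$$
0.592<\mathrm E\tau_1^*<0.609
\qquad\text{and}\qquad
e^{-\pi^2t/4}\le\Pr\{\tau_1^*>t\}\le 2e^{-\pi^2t/4}.
$$

Our main theorem (Theorem 4.4) is more general. It treats all bankruptcy times together, allows arbitrary initial weights, includes the other versions of the game, and gives a rate of convergence. We do not find a closed form for $\mathrm E\tau_1^*$, and we do not claim that the rate is optimal.

The proof starts from Sarantsev's comparison of the gaps between ranked Brownian particles [9]. Comparisons restarted at absorption times also appear in Tang and Tsai [10]. Our key observation is that the constraint on the total weight turns a comparison of gaps into a comparison of bankruptcy times. A martingale then measures the distance between two comparable games exactly. Martingales built from sums of squares and cubes are standard in ruin problems; see, e.g., [1]. We return to the discrete game by strong approximation [5, 6]. The longer proofs are collected in the Appendix.

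## 2. Monopolist Game and Brownian Game

We first define a game that contains the three versions above, and then its continuous counterpart.

**Monopolist Game**

*Basic Rule.* There are $n\ge2$ players with positive weights of total $W_0$. We divide all weights by $W_0$ and write $x=(x_1,\dots,x_n)$ for the resulting initial vector. Fix stakes $h_2,\dots,h_n>0$ such that $h_k/k$ is nonincreasing in $k$. In a *round* with $k$ remaining players, each of them pays $h_k/k$, and a uniformly chosen one receives $h_k$.

*Details.* Fix one of two tests for bankruptcy: weight at most $0$, as in [4], or weight less than $h_k/k$, as in [2]. Before the first round and after every round, a poorest player is removed if he is bankrupt. This is repeated, with the new value of $k$, until nobody is bankrupt or one player is left. The weight of a removed player is frozen and called his *leftover*. A *state* is a reachable vector of weights after the removals, with leftovers replaced by $0$.

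*Goal.* The game ends when one player, the monopolist, is left.

Throughout, $\varepsilon\le1/2$ is a number such that

$$
\max_k h_k\le\varepsilon\qquad\text{and}\qquad\sum_{k=2}^n h_k/k\le\varepsilon .
$$

The player removed when $k$ remain has a leftover of absolute value at most $h_k/k$. Hence the absolute values of all leftovers sum to at most $\varepsilon$, and every state has total weight in $[1-\varepsilon,1+\varepsilon]$.

The three versions are as follows.

* **Game 0** is the constrained rule of [4]. Here $h_k=c/W_0$. Each *step* draws a winner from all $n$ players. If he is a remaining player, the step is a round. Otherwise nothing changes, as the conservation of weight in [4] requires. Let $T_0$ be the number of steps.
* **Game 1** [2, 4] has the same stakes, and $T_1$ is the number of rounds.
* **Game 2** is the ante-one game [1, 8]. Here $h_k=k/W_0$, and $T_2$ is the number of rounds.

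We take $\varepsilon=c(1+\ln n)/W_0$ in Games 0 and 1, and $\varepsilon=n/W_0$ in Game 2.

To compare the versions, we let a round with $k$ players take time $h_k^2/k$. Let $\theta_k$ be the total time of the rounds with exactly $k$ players, and put

$$
\sigma_m=\sum_{k>m}\theta_k,\qquad \sigma=(\sigma_1,\sigma_2,\dots).
$$

Thus $\sigma_m$ is the time until at most $m$ players remain, and $\|\sigma\|_1=\sum_k(k-1)\theta_k$. We write $\sigma^y$ for this sequence when the game starts from a state $y$.

**Brownian Game**

Start from any nonzero finite vector $x$ with nonnegative entries. If $k$ entries are positive, they move as

$$
X_i(t)=x_i+B_i(t)-\frac1k\sum_jB_j(t),
$$

where the $B_j$ are $k$ independent standard Brownian motions. This *stage* ends when some entry reaches $0$. Zero entries are frozen, and the next stage starts with the others. Let $k_t$ be the number of positive entries at time $t$. Let $\tau_m(x)$ be the first time at which $k_t\le m$, and put $\tau(x)=(\tau_1(x),\tau_2(x),\dots)$.

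**Notations.** We write $|x|$ for the sum of the entries of $x$, and $k(x)$ for the number of positive ones. After sorting $x$ decreasingly and appending zeros, its *gaps* are $g_j(x)=x_j-x_{j+1}$, $j\ge1$. Let $e_n=(1/n,\dots,1/n)$. For random elements of $\ell^1$ or $\mathbb R$ we use the Wasserstein distance

$$
\rho(U,U')=\sup\{\,|\mathrm EF(U)-\mathrm EF(U')| : F\text{ is 1-Lipschitz}\,\}.
$$

It is at most $\mathrm E\|U-U'\|_1$ under any coupling. The letter $C$ denotes absolute constants, which may change from line to line.

For remaining players we have $d\langle X_i,X_j\rangle=(\delta_{ij}-1/k_t)\,dt$. Put $p_r(t)=\sum_iX_i(t)^r$. By Itô's formula,

$$
p_2(t)-\int_0^t(k_s-1)\,ds
\qquad\text{and}\qquad
p_3(t)-3|x|\int_0^t(1-1/k_s)\,ds
\tag{1}
$$

are martingales. Since $p_2$ is bounded, the first one shows that the game ends and that

$$
\mathrm E\|\tau(x)\|_1=\mathrm E\int_0^\infty(k_t-1)\,dt=V(x),
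\qquad\text{where } V(x)=|x|^2-\|x\|_2^2 .
\tag{2}
$$

## 3. Importance of Initial Weights

Here we study how the Brownian game depends on its starting point. The dependence turns out to be monotone, and it disappears when all shares are small.

**Comparison of Games**

Write $x\preceq y$ if

$$
k(y)\le k(x),\qquad |y|\le|x|,\qquad\text{and}\qquad g_j(y)\ge g_j(x)\ \text{ for all } j<k(y).
$$

Informally, $y$ has fewer players, less weight and more inequality.

**Theorem 3.1.** *The Brownian games from all initial vectors, with their entries sorted, can be defined on one probability space so that $x\preceq y$ implies $\tau_m(y)\le\tau_m(x)$ for every $m$.*

We use this coupling from now on, and put $d(x,y)=\mathrm E\|\tau(x)-\tau(y)\|_1$. Theorem 3.1 and (2) give

$$
d(x,y)=V(x)-V(y)\qquad\text{whenever } x\preceq y.
\tag{3}
$$

**Universal Law**

**Theorem 3.2.** *For each $m$, the time $\tau_m(e_n)$ increases with $n$ to a limit $\tau_m^*$, and $\mathrm E\|\tau^*\|_1=1$. Every $x$ with $|x|=1$ satisfies $\tau_m(x)\le\tau_m^*$ for all $m$, and*

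$$
\rho(\tau(x),\tau^*)=\|x\|_2^2 .
$$

*Proof.* We have $e_n\preceq x$ whenever $|x|=1$ and $k(x)\le n$. This gives both the monotonicity in $n$ and the domination. By (2) and monotone convergence, $\mathrm E\|\tau^*\|_1=\lim(1-1/n)=1$. Hence $\mathrm E\|\tau^*-\tau(x)\|_1=1-V(x)=\|x\|_2^2$, which bounds $\rho$ from above. The test function $F=\|\cdot\|_1$ attains this bound. ∎

**Shape of the Law**

The next theorem describes the mean of $\tau_1^*$, its tail, and the start of the limiting game.

**Theorem 3.3.** *Let $\kappa=\mathrm E\tau_1^*$.*

*(a) We have $\sum_{m\ge1}\mathrm E\tau_m^*/(m(m+1))=1/3$, and*

$$
0.592<\frac12+\frac\pi3-\frac3\pi\ \le\ \kappa\ \le\ \frac{\pi^2-5}{8}<0.609 .
$$

*(b) For every $t\ge0$, we have $e^{-\pi^2t/4}\le\Pr\{\tau_1^*>t\}\le2e^{-\pi^2t/4}$.*

*(c) With probability one, $m^2\tau_m^*\to2/\pi$ as $m\to\infty$.*

Part (c) says that about $\sqrt{2/(\pi t)}$ players remain at a small time $t$.

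## 4. Efficiency Analysis

We now transfer these results to the monopolist game. An invariance principle in fixed dimension is not enough, because $n$ is unbounded and the initial weights may be as small as a single stake. We therefore cut the game at the first state with at most $K$ players. The part before the cut is short.

**Lemma 4.1.** *For every integer $K$ with $1\le K\le1/\varepsilon$, the game started from any state satisfies*

$$
\mathrm E\sum_{k>K}(k-1)\theta_k\le\frac{40}K .
$$

Taking $K=1$ gives $\mathrm E\|\sigma\|_1\le40$. In particular, a monopolist emerges with probability one, which is the theorem of [4].

The weights move somewhat before the cut. The following lemma controls the effect of this, with constants that do not depend on the number of players.

**Lemma 4.2.** *If $|x|,|y|\le2$, then $d(x,y)\le12\|x-y\|_1$. Moreover, for every integer $m\ge1$,*

$$
d(x,y)\le4\,\bigl||x|-|y|\bigr|+8\sqrt m\,\|x-y\|_2+16/m .
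$$

After the cut, we compare the two games one stage at a time.

**Lemma 4.3.** *If $y$ is a state with $k(y)\le K\le\varepsilon^{-1/2}$, then*

$$
\rho(\sigma^y,\tau(y))\le CK^2\varepsilon\ln^3(1/\varepsilon).
$$

These lemmas give our main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every monopolist game as in Section 2, with any number of players and any initial weights,*

$$
\rho(\sigma,\tau(x))\le C\varepsilon^{1/8}
\qquad\text{and}\qquad
\Bigl|\rho(\sigma,\tau^*)-\sum_ix_i^2\Bigr|\le C\varepsilon^{1/8}.
$$

*In particular, along any sequence of games with $\varepsilon\to0$, we have $\rho(\sigma,\tau^*)\to0$ if and only if $\max_ix_i\to0$.*

*Proof.* Let $K=\lfloor\varepsilon^{-3/8}\rfloor$. Let $y$ be the first state with at most $K$ players, and let $\sigma^y$ refer to the rest of the game. By Lemma 4.1,

$$
\mathrm E\|\sigma-\sigma^y\|_1=\mathrm E\sum_{k>K}(k-1)\theta_k\le40/K .
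$$

The vector of all $n$ weights, leftovers included, is a bounded martingale. In a round with $k$ players its increment has squared Euclidean norm $(k-1)h_k^2/k$. So its value $\tilde y$ at the cut satisfies

$$
\mathrm E\|\tilde y-x\|_2^2=\mathrm E\sum_{k>K}(k-1)\theta_k\le40/K .
$$

Also $\|y-\tilde y\|_1\le\varepsilon$ and $\bigl||y|-1\bigr|\le\varepsilon$. Lemma 4.2 with $m=\lceil K^{1/3}\rceil$ gives

$$
\mathrm E\,d(x,y)\le4\varepsilon+8\sqrt m\,\bigl(\sqrt{40/K}+\varepsilon\bigr)+16/m\le CK^{-1/3}.
$$

Conditioning on $y$ and applying Lemma 4.3, we obtain

$$
\rho(\sigma,\tau(x))\le40/K+CK^2\varepsilon\ln^3(1/\varepsilon)+CK^{-1/3}\le C\varepsilon^{1/8}.
$$

The second inequality follows from Theorem 3.2 and the triangle inequality. The last assertion holds because $(\max_ix_i)^2\le\sum_ix_i^2\le\max_ix_i$. ∎

Finally we return to counting steps. Define

$$
U_0=\frac{c^2T_0}{nW_0^2},\qquad U_1=\frac{c^2T_1}{W_0^2},\qquad U_2=\frac{T_2}{W_0^2},
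$$

and, for $s\in\ell^1$,

$$
F_0(s)=s_1,\qquad F_1(s)=s_1+\sum_{m\ge1}s_m,\qquad F_2(s)=s_1-\sum_{m\ge1}\frac{s_m}{m(m+1)} .
$$

**Corollary 4.5.** *For $j=0,1,2$, Game $j$ satisfies*

$$
\rho\bigl(U_j,F_j(\tau^*)\bigr)\le2\sum_ix_i^2+C\varepsilon^{1/8}.
$$

*If $\varepsilon\to0$ and $\max_ix_i\to0$, then $U_j\to F_j(\tau^*)$ in distribution and with all moments. In particular,*

$$
\mathrm ET_0\sim\kappa\,n\Bigl(\frac{W_0}c\Bigr)^2,\qquad
\mathrm ET_1\sim(\kappa+1)\Bigl(\frac{W_0}c\Bigr)^2,\qquad
\mathrm ET_2\sim\Bigl(\kappa-\frac13\Bigr)W_0^2 .
$$

*Proof.* Since $\theta_k=\sigma_{k-1}-\sigma_k$, summation by parts gives $U_1=\sum_kk\theta_k=F_1(\sigma)$ and $U_2=\sum_k\theta_k/k=F_2(\sigma)$.

In Game 0, condition on the sequence of rounds. The numbers of steps spent on the rounds are then independent and geometric. For a round with $k$ players, the mean is $n/k$ and the variance is at most $(n/k)^2$. So $U_0$ has conditional mean $\sigma_1$ and conditional variance at most $\varepsilon^2\sigma_1$. Hence $\mathrm E|U_0-F_0(\sigma)|\le7\varepsilon$. Each $F_j$ is 2-Lipschitz, so Theorem 4.4 gives the bound on $\rho$.

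By Lemma 4.1, the expected further increase of $U_j$ from any state is at most $80$. A single step adds at most $1$. Markov's inequality and the Markov property therefore give $\Pr\{U_j>161\,l\}\le2^{-l}$ for all integers $l\ge1$. Thus all moments converge. The limiting means come from Theorems 3.2 and 3.3(a). ∎

For example, with equal initial weights $I\ge c$ in Game 0, we have, uniformly in $I$,

$$
\mathrm ET_0=\Bigl(\kappa+O\bigl((\ln n/n)^{1/8}\bigr)\Bigr)\,n\Bigl(\frac{nI}c\Bigr)^2 .
$$

The bound claimed in [4] therefore exceeds the true value by a factor of order $n$.

## Appendix

This appendix contains the remaining proofs, grouped by section.

### Section 3

We use the following description of ranked Brownian motions; see [9, Section 1.5 and Lemma 2.4].

**Fact 1.** *Let $x_1\ge\dots\ge x_k$, and let $\beta_1,\dots,\beta_k$ be continuous functions vanishing at $0$. There is a unique continuous solution of*

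$$
Z_i=x_i+\beta_i+L_i-L_{i-1},\qquad Z_1\ge\dots\ge Z_k,
$$

*in which $L_0=L_k=0$ and every other $L_i$ starts at $0$, is nondecreasing, and increases only when $Z_i=Z_{i+1}$. The solution on $[0,t]$ depends continuously on the data on $[0,t]$. If the $\beta_i$ are independent standard Brownian motions, then $Z$ has the law of the decreasing rearrangement of $k$ independent Brownian motions started at $x$.*

**Proof of Theorem 3.1.** Fix independent standard Brownian motions $\beta_1,\beta_2,\dots$. For a sorted vector $x$ with $k$ positive entries, run

$$
X_i=Z_i-\frac1k\sum_{j\le k}\beta_j
$$

until $X_k=0$. Then delete the zero entries and restart, using the subsequent increments of the same $\beta_i$. By Fact 1 and the strong Markov property, this is the sorted Brownian game.

Let $x\preceq y$, and let $X,Y$ be the two games. Put $k=k(x)$ and $k'=k(y)$. If $k'=1$, there is nothing to prove. Otherwise consider the interval up to the first time at which either game ends a stage. Write $G_i,L_i$ for the gaps and collision terms of $X$, and $G_i',L_i'$ for those of $Y$.

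We first show that $G_i\le G_i'$ on this interval for all $i<k'$. This is a case of the comparison in [9], and we include a short proof. Put $D_i=G_i-G_i'$ and $\ell_i=L_i-L_i'$. The Brownian terms cancel, so

$$
dD_i=2\,d\ell_i-d\ell_{i-1}-d\ell_{i+1}\qquad(1\le i<k').
$$

Here $\ell_0=0$, and $\ell_{k'}=L_{k'}$ is nondecreasing. Let $\mu$ be the sum of all the measures $dL_i$ and $dL_i'$, and put $\lambda_i=d\ell_i/d\mu$. For $1\le i<k'$, let $s_i$ be the indicator of

$$
\{D_i>0\}\cup\{D_i=0,\ \lambda_i<0\},
$$

and let $s_0=s_{k'}=0$.

Where $D_i>0$ we have $G_i>0$, so $dL_i=0$. Where $D_i<0$ we have $G_i'>0$, so $dL_i'=0$. Thus, $\mu$-almost everywhere, $s_i=1$ implies $\lambda_i\le0$ and $s_i=0$ implies $\lambda_i\ge0$.

A continuous function $D$ of finite variation satisfies $dD^+=1_{\{D>0\}}dD$ and $1_{\{D=0\}}dD=0$. Hence

$$
d\sum_{i<k'}D_i^+=\sum_{i<k'}s_i\,dD_i
=\sum_{i<k'}(2s_i-s_{i-1}-s_{i+1})\lambda_i\,d\mu-s_{k'-1}\,d\ell_{k'}\le0 .
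$$

The sum $\sum_{i<k'} D_i^+$ starts at $0$, so it stays at $0$.

Now we use the constraint. Suppose that $X_m=0$ for some $m\le k'$ at the end of the interval. Then

$$
|x|=\sum_{j<m}jG_j\le\sum_{j<m}jG_j'=\sum_{i\le m}(Y_i-Y_m)\le|y|-mY_m .
$$

Since $|y|\le|x|$, this forces $Y_m=0$. So $X\preceq Y$ still holds after the zero entries are deleted.

By uniqueness in Fact 1, a game that lost no player can be restarted at this time without change. We repeat the argument finitely many times, until $Y$ has one player. Thus $Y$ never has more players than $X$, which proves the theorem. ∎

**Proof of Theorem 3.3.** Start the game from $e_n$. We introduce a clock in which each player is a standard Brownian motion. Let

$$
A(t)=\int_0^t(1-1/k_s)\,ds,\qquad
\alpha_m=A(\tau_m)=\frac m{m+1}\tau_m+\sum_{j>m}\frac{\tau_j}{j(j+1)} .
\tag{4}
$$

By Theorem 3.2, $\alpha_m$ increases with $n$ to a limit $\alpha_m^*$, given by the same formula in terms of $\tau^*$. In particular,

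$$
\frac m{m+1}\tau_m^*\le\alpha_m^*\le\tau_m^* .
\tag{5}
$$

The number of players at time $a$ of the new clock is $N_n(a)=1+\#\{m:\alpha_m>a\}$. It increases with $n$ to $N(a)=1+\#\{m:\alpha_m^*>a\}$.

For fixed $n$ we may compute with the unsorted game. Let $\hat X(a)=X(A^{-1}(a))$ for $a\le\alpha_1$, and keep it constant afterwards. Each $\hat X_i$ is a continuous martingale whose quadratic variation is $a$ until it reaches $\{0,1\}$. So it is a standard Brownian motion started at $1/n$ and stopped at $\{0,1\}$. Also $d\langle\hat X_i,\hat X_j\rangle\le0$ for $i\ne j$.

Let $u(a,s)$ be the probability that such a motion, started at $s$, is positive at time $a>0$. Solving the heat equation gives

$$
u(a,s)=s+\sum_{j\ge1}\frac2{j\pi}\sin(j\pi s)\,e^{-j^2\pi^2a/2}.
$$

Since $\mathrm EN_n(a)=n\,u(a,1/n)$, monotone convergence and Poisson summation give

$$
\mathrm EN(a)=\sum_{j\in\mathbb Z}e^{-j^2\pi^2a/2}=\sqrt{\frac2{\pi a}}\,\sum_{j\in\mathbb Z}e^{-2j^2/a}.
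\tag{6}
$$

*(a)* Put $b_m=\mathrm E\int_0^\infty(N(a)-m)^+da$. For finite $n$,

$$
\int_0^\infty(N_n(a)-m)^+da=\int_0^{\tau_m}\bigl[(k_t-1)-m(1-1/k_t)\bigr]\,dt .
$$

Stop the martingales (1) at $\tau_m$. Their initial values tend to $0$ as $n\to\infty$, so

$$
b_m=\lim_{n\to\infty}\mathrm E\Bigl[p_2(\tau_m)-\frac m3\,p_3(\tau_m)\Bigr].
$$

This gives $b_1=2/3$. For two weights $s$ and $1-s$ we have $p_2-\frac23p_3=\frac13$, so $b_2=1/3$. Hence $\mathrm E\alpha_1^*=b_1-b_2=1/3$, which by (4) is the first assertion.

By the Cauchy–Schwarz inequality, $p_3\ge p_2^2$. Therefore $p_2-\frac m3p_3\le\frac3{4m}$. In the other direction, Jensen's inequality and (6) give $b_m\ge\int_0^\infty(\sqrt{2/(\pi a)}-m)^+da$. Evaluating the integral, we find

$$
\frac2{\pi m}\le b_m\le\frac3{4m}.
\tag{7}
$$

Let $f(1)=0$ and $f(k)=k/(k-1)$ for $k\ge2$, so that $\tau_1=\int_0^\infty f(N_n(a))\,da$. Taking second differences shows that

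$$
f(k)=2(k-1)-\frac52(k-2)^++\sum_{m\ge3}\frac{2\,(k-m)^+}{m(m-1)(m-2)} .
$$

Integrate, take expectations, and let $n\to\infty$ by monotone convergence in each of the three terms. We obtain

$$
\kappa=\frac12+\sum_{m\ge3}\frac{2b_m}{m(m-1)(m-2)} .
$$

Partial fractions give $\sum_{m\ge3}1/(m^2(m-1)(m-2))=\pi^2/12-3/4$. Inserting (7) yields both bounds on $\kappa$.

*(b)* The indicator of $\{\alpha_1>a\}$ equals $\sum_i\hat X_i(a)1_{\{\hat X_i(a)<1\}}$. Expanding the function $s\mapsto s$ in a sine series gives

$$
\Pr\{\alpha_1>a\}=n\sum_{j\ge1}\frac{2(-1)^{j-1}}{j\pi}\sin(j\pi/n)\,e^{-j^2\pi^2a/2}.
$$

Letting $n\to\infty$, we get, for $a>0$,

$$
\Pr\{\alpha_1^*>a\}=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2\pi^2a/2}\le2e^{-\pi^2a/2}.
$$

The upper bound follows because $\tau_1^*\le2\alpha_1^*$.

In the game from $e_2$, the process $e^{\pi^2t/4}\sin(\pi X_1(t))$ is a martingale starting at $1$. Hence

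$$
\Pr\{\tau_1^*>t\}\ge\Pr\{\tau_1(e_2)>t\}\ge\mathrm E\sin(\pi X_1(t))=e^{-\pi^2t/4}.
$$

*(c)* Fix $a>0$. The processes $M_i(b)=u(a-b,\hat X_i(b))$, $b<a$, are bounded martingales with final values $1_{\{\hat X_i(a)>0\}}$. The function $u$ is nondecreasing in $s$, as one sees by driving two motions with the same increments. So $d\langle M_i,M_j\rangle\le0$ for $i\ne j$, and the final values have nonpositive covariances. Thus $\operatorname{Var}N_n(a)\le\mathrm EN_n(a)$. By monotone convergence, $\operatorname{Var}N(a)\le\mathrm EN(a)$.

By (6), $\mathrm EN(a)\sim\sqrt{2/(\pi a)}$ as $a\to0$. Chebyshev's inequality and the Borel–Cantelli lemma give $N(a)\sqrt{\pi a/2}\to1$ almost surely along $a=l^{-4}$, $l=1,2,\dots$. Since $N$ is monotone, this holds as $a\to0$ without restriction. Now $\alpha_m^*>a$ if and only if $N(a)>m$, so $m^2\alpha_m^*\to2/\pi$. The assertion follows from (5). ∎

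### Section 4

**Proof of Lemma 4.1.** Let $a=4/K$ and $\phi(s)=a^2-((a-s)^+)^2$. This function is concave, and it equals $2as-s^2$ for $s\le a$. Let $\Phi$ be the sum of $\phi$ over the weights of the players present in the starting state, their later leftovers included.

Initially $\Phi\le2a\cdot\frac32=3a$. We have $\phi\ge0$ on $[0,\infty)$ and $\phi(s)\ge-3a|s|$ on $[-\varepsilon,0]$. So at all times $\Phi\ge-3a\varepsilon\ge-2a$.

Consider a round with $k>K$ players. Each of their weights changes by an amount with mean $0$ and variance $h_k^2(k-1)/k^2$. By concavity, no term of $\Phi$ increases in expectation. At least $k/2$ players have weight at most $3/k$, and after the round their weights are at most $3/K+\varepsilon\le a$. For each of them, the expected decrease of $\phi$ equals the variance. So $\Phi$ decreases in expectation by at least $\frac12(k-1)h_k^2/k$.

Sum over the rounds with more than $K$ players among the first $r$ rounds, and let $r\to\infty$. This gives $\frac12\mathrm E\sum_{k>K}(k-1)\theta_k\le5a=20/K$. ∎

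**Proof of Lemma 4.2.** Sorting two vectors does not increase their $\ell^1$ or $\ell^2$ distance, so assume that $x$ and $y$ are sorted. We construct a vector below both in the order $\preceq$. Put

$$
M=\max(|x|,|y|),\qquad v_i=\sum_{j\ge i}\min\bigl(g_j(x),g_j(y)\bigr).
$$

Then $0\le v_i\le\min(x_i,y_i)$. For $r>\max(k(x),k(y))$, define

$$
z_i=v_i+\frac{M+1/r-|v|}r\qquad(1\le i\le r).
$$

We have $z\preceq x$ and $z\preceq y$, so (3) gives $d(x,y)\le2V(z)-V(x)-V(y)$. As $r\to\infty$, $V(z)$ tends to $M^2-\|v\|_2^2$. Hence

$$
d(x,y)\le\bigl||x|^2-|y|^2\bigr|+\bigl(\|x\|_2^2-\|v\|_2^2\bigr)+\bigl(\|y\|_2^2-\|v\|_2^2\bigr).
$$

Here

$$
\|x\|_2^2-\|v\|_2^2\le2|x|\max_i(x_i-v_i)\le4\sum_j\bigl(g_j(x)-g_j(y)\bigr)^+,
$$

and similarly for $y$. Therefore

$$
d(x,y)\le4\,\bigl||x|-|y|\bigr|+4\sum_j|g_j(x)-g_j(y)| .
$$

The last sum is at most $2\|x-y\|_1$, which proves the first bound. For the second, the terms with $j<m$ sum to at most $2\sqrt m\,\|x-y\|_2$, and those with $j\ge m$ sum to at most $x_m+y_m\le4/m$. ∎

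**Proof of Lemma 4.3.** Put $\Lambda=\ln(1/\varepsilon)$. By Lemma 4.1 and (2), the distance is at most $44$. So we may assume that $\varepsilon$ is below any fixed absolute constant.

Replace the length $h_k^2/k$ of each round by an independent exponential time with the same mean. Call the resulting sequence $\tilde\sigma^y$. Given the rounds, $\tilde\sigma_m^y-\sigma_m^y$ has mean $0$ and variance at most $\varepsilon^2\sigma_1^y$. Hence

$$
\mathrm E\|\tilde\sigma^y-\sigma^y\|_1\le7K\varepsilon .
\tag{8}
$$

Let $\Delta_k$ be the supremum of $\rho(\tilde\sigma^y,\tau(y))$ over states $y$ with at most $k$ players. Clearly $\Delta_1=0$.

Take a state $y$ with $k$ players, $2\le k\le K$. In the game with exponential times, let $S$ be the time of the first removal and $Y'$ the resulting state. Let $\zeta$ and $X'$ be the corresponding quantities in the Brownian game. Let $\mathbf 1$ be the sequence with $k-1$ ones followed by zeros. By the strong Markov property, in distribution,

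$$
\tilde\sigma^y=S\,\mathbf 1+\tilde\sigma^{Y'},\qquad \tau(y)=\zeta\,\mathbf 1+\tau(X'),
$$

where the continuations use fresh randomness.

Apply a 1-Lipschitz function and take expectations. Conditioning on $(S,Y')$, we may replace $\tilde\sigma^{Y'}$ by $\tau(Y')$ at a cost of at most $\Delta_{k-1}$. We then replace $(S,Y')$ by $(\zeta,X')$. Lemma 4.2 and the coupling of Lemma A.1 below give

$$
\Delta_k\le\Delta_{k-1}+\sup_y\Bigl(k\,\mathrm E|S-\zeta|+12\,\mathrm E\|Y'-X'\|_1\Bigr)\le\Delta_{k-1}+Ck\varepsilon\Lambda^3 .
$$

Summing over $k\le K$ and adding (8) proves the lemma. ∎

For the last step we need the Komlós–Major–Tusnády approximation [5], in the form given by Kurtz [6].

**Fact 2.** *A Poisson process $\Pi$ of rate one and a standard Brownian motion $B$ can be coupled so that*

$$
\Gamma=\sup_{t\ge0}\frac{|\Pi(t)-t-B(t)|}{\ln\max(2,t)}
$$

*satisfies $\mathrm Ee^{\lambda\Gamma}<\infty$ for some $\lambda>0$.*

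**Lemma A.1.** *Let $\varepsilon$ be sufficiently small, and let $y$ be a state with $k$ players, $2\le k\le\varepsilon^{-1/2}$. Then $(S,Y')$ and $(\zeta,X')$ can be coupled so that*

$$
\mathrm E|S-\zeta|\le C\varepsilon\Lambda^3\qquad\text{and}\qquad\mathrm E\|Y'-X'\|_1\le Ck\varepsilon\Lambda^3 .
$$

*Proof.* Write $h=h_k$, and take $k$ independent copies $(\Pi_i,B_i,\Gamma_i)$ from Fact 2. With bars denoting averages over $i$, define for all $t\ge0$

$$
Y_i(t)=y_i+h\bigl(\Pi_i-\bar\Pi\bigr)(t/h^2),\qquad
X_i(t)=y_i+h\bigl(B_i-\bar B\bigr)(t/h^2).
$$

These processes realize the two games up to times $S$ and $\zeta$ respectively.

Put $\delta=(1+18/\lambda)\varepsilon\Lambda^2$. For small $\varepsilon$ we have $\varepsilon\le\delta\le1/k$. The event $\{\max_i\Gamma_i\le3\Lambda/\lambda\}$ fails with probability at most $Ck\varepsilon^3\le C\varepsilon^2$. On this event,

$$
\max_i|X_i(t)-Y_i(t)|\le\frac{6\Lambda}\lambda\,h\ln(h^{-3})\le\delta\qquad\text{for all } t\le1/\varepsilon .
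\tag{9}
$$

Let $\zeta_a$ be the first time at which $\min_iX_i\le a$, so that $\zeta=\zeta_0$. Put

$$
D=\zeta_{-\delta}-\zeta_{2\delta},\qquad
R=\sum_i\ \sup_{\zeta_{2\delta}\le t\le\zeta_{-\delta}}|X_i(t)-X_i(\zeta_{2\delta})| .
$$

We estimate these quantities in the filtration of $X$ alone. Each $X_i$ is a Brownian motion with variance parameter in $[1/2,1]$, and it stays in $(-\delta,3)$ before $\zeta_{-\delta}$. Hence $\mathrm E\zeta_{-\delta}^2\le C$.

At time $\zeta_{2\delta}$ some coordinate is within $3\delta$ of $-\delta$, and $D$ is at most the further time it needs to leave $(-\delta,3)$. The formula for the mean exit time and the reflection principle give

$$
\mathrm ED\le C\delta,\qquad\Pr\{D>s^2\}\le C\delta\min(s^{-1},s^{-2}).
$$

Integrating over $s>\delta$ gives $\mathrm E\sqrt D\le C\delta\Lambda$. By the Burkholder–Davis–Gundy inequality, $\mathrm ER\le Ck\delta\Lambda$.

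Let $\mathcal G$ be the event that (9) holds and $\zeta_{-\delta}\le1/\varepsilon$. Then $\Pr(\mathcal G^c)\le C\varepsilon^2$. On $\mathcal G$, some $Y_i$ is at most $0$ at time $\zeta_{-\delta}$, so $S\le\zeta_{-\delta}$. At time $S$ some $Y_i$ is at most $h/k\le\delta$, so $S\ge\zeta_{2\delta}$. Thus $S$ and $\zeta$ both lie in $[\zeta_{2\delta},\zeta_{-\delta}]$. Since $Y'$ differs from $Y(S)$ only by leftovers, on $\mathcal G$ we have

$$
|S-\zeta|\le D,\qquad\|Y'-X'\|_1\le\varepsilon+k\delta+2R .
$$

The expectations of the right-hand sides are at most $C\varepsilon\Lambda^3$ and $Ck\varepsilon\Lambda^3$ respectively.

It remains to treat $\mathcal G^c$. We always have $\|Y'-X'\|_1\le3$, so this term contributes at most $C\varepsilon^2$. By Lemma 4.1, $\mathrm ES\le40$ from every state, and the Markov property then gives $\mathrm ES^2\le2\cdot40^2$. By the Cauchy–Schwarz inequality, $\mathrm E[(S+\zeta)1_{\mathcal G^c}]\le C\varepsilon$. This proves both bounds. ∎

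## References

[1] A. Adjei, N. Krishnan and E. Mossel, Multiplayer games of War, arXiv:2409.05201.

[2] K. Amano, J. Tromp, P. Vitányi and O. Watanabe, On a generalized ruin problem, *Proc. RANDOM-APPROX 2001*, LNCS 2129, 181–191.

[3] E. Bach, Bounds for the expected duration of the monopolist game, *Inform. Process. Lett.* 101 (2007), 86–92.

[4] C. Domingo, O. Watanabe and T. Yamazaki, A role of constraint in self-organization, Technical Report TR-C124, Tokyo Institute of Technology, 1998; arXiv:cs/9809123.

[5] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF, I, *Z. Wahrsch. Verw. Gebiete* 32 (1975), 111–131.

[6] T. G. Kurtz, Strong approximation theorems for density dependent Markov chains, *Stochastic Process. Appl.* 6 (1978), 223–240.

[7] C. von der Malsburg, Self-organization of orientation sensitive cells in the striate cortex, *Kybernetik* 14 (1973), 85–100.

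[8] S. M. Ross, The multiple-player ante one game, *Probab. Engrg. Inform. Sci.* 25 (2011).

[9] A. Sarantsev, Comparison techniques for competing Brownian particles, *J. Theoret. Probab.* 32 (2019); arXiv:1305.1653, whose numbering we follow.

[10] W. Tang and L.-C. Tsai, Optimal surviving strategy for drifted Brownian motions with absorption, *Ann. Probab.* 46 (2018); arXiv:1512.04493.
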